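\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Proof of the Optimal Adjustment of Discrete $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete $p$-values are often adjusted before they are combined, so that their scores resemble a continuous reference distribution. Contador and Wu showed that the best adjustment in quadratic Wasserstein distance averages the reference quantile function between consecutive attainable $p$-values. We prove their theorem directly from the definition of the distance. After a square is expanded, one cross term depends on the coupling, and the inequality $t\one_A\le \max(t,0)$ and a telescoping sum show that its minimum is zero. No result from optimal transport is used, not even the quantile formula for the distance. The argument covers finite and countable supports and needs no continuity assumption. It also gives uniqueness, the excess distance of every competitor, and the variance lost in the adjustment.
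\end{abstract}

\textbf{Keywords}: Discrete $p$-Values, Wasserstein Distance, Mid-$p$-Value, Quantization.

\section{Introduction}\label{sec:intro}

Many tests of a global null hypothesis convert independent $p$-values $P_1,\ldots,P_n$ into scores and add them. The methods of Fisher, Pearson, George, Stouffer and Edgington all use
\[
T=\sum_{j=1}^n G^{-1}(P_j)\qquad\text{or}\qquad T=\sum_{j=1}^n G^{-1}(1-P_j)
\]
for some cumulative distribution function (CDF) $G$. If the $p$-values are uniform under the null, each score has distribution $G$, and this determines the critical values of $T$.

Discrete data break this calibration. A discrete $p$-value $P$ has finitely or countably many attainable values $F_1,F_2,\ldots$, and its null distribution is
\begin{equation}\label{eq:P}
\P(P=F_i)=p_i=F_i-F_{i-1},\qquad 0=F_0<F_1<F_2<\cdots,\qquad \sum_i p_i=1.
\end{equation}
Its score is discrete too, and so cannot follow a continuous $G$.

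One remedy is to move the values of the score while keeping their probabilities. Lancaster's mean-value $\chi^2$ \cite{lancaster1949} and mid-$p$-value \cite{lancaster1961} do this by averaging the score over $(F_{i-1},F_i]$; see \cite{rubin2019} for the use of mid-$p$-values in combination tests. Contador and Wu \cite[Theorem 1]{cw2025} showed that, for any continuous $G$ with finite second moment, this average minimizes the Wasserstein distance to $G$. Their proof is a reduction to Theorem 1 of their earlier paper \cite{cw2023}.

The same minimizer is known in approximation theory. Xu and Berger \cite[Section 5.2]{xu2019} determine the best approximation with finitely many prescribed weights, and Gu, Guo and Zhang \cite[Section 2.3]{gu2026} give a recent treatment of the quadratic case. The distance identity that we prove below is also a consequence of the work of Alfonsi and Jourdain \cite[Propositions 1.7 and 1.9]{alfonsi2020}. These three treatments all start from the solution of the transport problem on the line, in the form of the quantile formula or the monotonicity of optimal couplings.

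Our contribution is a proof that does not need that solution as an input. It compares the reference variable directly with the proposed adjustment on the events $\{P>F_i\}$. This one-line comparison settles the minimization over couplings and the minimization over adjusted values together. Its two tools are classical. The threshold inequality is the device behind the Neyman--Pearson lemma \cite{neyman1933} and the variational formula for conditional value-at-risk \cite{rockafellar2000}. Partial summation is a standard method for rearrangement inequalities \cite[Chapter X]{hardy1952}.

Section \ref{sec:adjust} states the theorem and its consequences. Section \ref{sec:compare} compares the argument with earlier ones, and Section \ref{sec:discussion} discusses its scope. The proofs are in Appendix \ref{sec:proof}.

\section{Adjustment Procedure}\label{sec:adjust}

\subsection{Minimum Distance Adjustment}

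Let $G$ be a CDF with finite second moment, and put $G^{-1}(w)=\inf\{y:G(y)\ge w\}$ for $0<w<1$. This function is nondecreasing, and $G^{-1}(U)\sim G$ when $U$ is uniform on $(0,1)$. Throughout, $Y$ denotes a variable with distribution $G$. The squared Wasserstein distance from a real random variable $X$ to $G$ is
\begin{equation}\label{eq:W}
W_2^2(X,G)=\inf \E[(X-Y)^2],
\end{equation}
where the infimum runs over all couplings, that is, all joint distributions of $(X,Y)$ with the given marginals.

A \emph{modification} of a score changes its values and keeps their order. It is thus a random variable $X$ equal to a real number $x_i$ on $\{P=F_i\}$, where
\[
x_1\le x_2\le\cdots\ \text{ for the score } G^{-1}(P),\qquad
x_1\ge x_2\ge\cdots\ \text{ for the score } G^{-1}(1-P).
\]
The order convention is left implicit in \cite{cw2025}. Section \ref{sec:order} shows that the theorem is false without it.

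\begin{theorem}\label{thm:main}
Let $P$ have distribution \eqref{eq:P}, and let $G$ be a CDF with finite second moment. For the scores $G^{-1}(P)$ and $G^{-1}(1-P)$ respectively, let $Z$ take on $\{P=F_i\}$ the value
\begin{equation}\label{eq:z}
z_i=\frac1{p_i}\int_{F_{i-1}}^{F_i}G^{-1}(w)\,dw
\qquad\text{or}\qquad
z_i=\frac1{p_i}\int_{F_{i-1}}^{F_i}G^{-1}(1-w)\,dw .
\end{equation}
Then $Z$ is the unique modification of the score that is closest to $G$. More precisely, $\E[Z]=\E[Y]$, $\E[Z^2]<\infty$, and every modification $X$ of the same score satisfies
\begin{equation}\label{eq:main}
W_2^2(X,G)=\E[Y^2]-\E[Z^2]+\E[(X-Z)^2].
\end{equation}
\end{theorem}

For continuous $G$, the optimality of $Z$ is Theorem 1 of \cite{cw2025}. In that case $G^{-1}$ is strictly increasing and the $z_i$ are distinct, so the conclusion is the same if ties among the $x_i$ are forbidden.

If $H$ is an antiderivative of the integrand in \eqref{eq:z}, then $z_i=[H(F_i)-H(F_{i-1})]/p_i$. Table \ref{table:H} recovers the five adjustments of \cite{cw2025} in this way.

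\begin{table}[ht]
\caption{Scores and their antiderivatives, extended to $0$ and $1$ by continuity. Here $\Phi$ and $\phi$ are the standard normal CDF and density.}
\centering
\begin{tabular}{lcc}
\toprule
Method & Score at $w$ & $H(w)$\\
\midrule
Fisher & $-2\log w$ & $2w-2w\log w$\\
Pearson & $-2\log(1-w)$ & $2w+2(1-w)\log(1-w)$\\
George & $\log[w/(1-w)]$ & $w\log w+(1-w)\log(1-w)$\\
Stouffer & $\Phi^{-1}(w)$ & $-\phi(\Phi^{-1}(w))$\\
Edgington & $w$ & $w^2/2$\\
\bottomrule
\end{tabular}
\label{table:H}
\end{table}

\subsection{Moments of the Adjusted Statistic}

The tests of \cite{cw2025} are calibrated with the variance of $Z$, which is smaller than that of $Y$. The formula for the difference, proved there separately as Lemma 1, is the case $X=Z$ of \eqref{eq:main}.

\begin{corollary}\label{cor:var}
For either score, $W_2^2(Z,G)=\Var(Y)-\Var(Z)$. This quantity is positive if $G$ is continuous.
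\end{corollary}

\subsection{The Role of the Order}\label{sec:order}

If arbitrary functions of $P$ were admitted, the two formulas in \eqref{eq:z} would solve the same problem and would have to give the same distance. They need not. Take $F_1=1/3$, $F_2=1$ and $G(y)=\sqrt{y/3}$ on $[0,3]$, so that $G^{-1}(w)=3w^2$ and $\Var(Y)=4/5$. The two formulas give
\[
(z_1,z_2)=(1/9,\,13/9)\qquad\text{and}\qquad (z_1,z_2)=(19/9,\,4/9),
\]
with variances $32/81$ and $50/81$. By Corollary \ref{cor:var}, the second is strictly closer to $G$. The first is therefore optimal among nondecreasing functions of $P$, but not among all functions of $P$.

\section{Comparison with Earlier Proofs}\label{sec:compare}

The proof in \cite{cw2025} delegates the optimization to \cite{cw2023}, whose proof we have not been able to consult. We therefore compare with the shortest route known to us, which is the one underlying \cite{xu2019,gu2026}. It first establishes, for $X$ with CDF $K$, the quantile formula
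\begin{equation}\label{eq:quantile}
W_2^2(X,G)=\int_0^1\bigl(K^{-1}(w)-G^{-1}(w)\bigr)^2\,dw.
\end{equation}
It then identifies $K^{-1}$ as a step function and solves a least squares problem on each step.

These last two operations are quick because \eqref{eq:quantile} has already removed the infimum in \eqref{eq:W}. A complete proof must supply that formula. The transport argument obtains an optimal coupling by compactness, shows that its support is monotone, and identifies the only coupling with such a support \cite[Theorem 2.9]{santambrogio2015}. The more elementary Hoeffding--Fr\'echet argument writes the expected cost as a double integral involving the joint CDF, bounds that CDF by its marginals, and checks that the quantile coupling attains the bound; see \cite{cambanis1976}. The level-set proof of the Hardy--Littlewood inequality \cite[Chapter X]{hardy1952} likewise decomposes both variables.

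The proof in Appendix \ref{sec:proof} consists of three displays: an expanded square, a threshold inequality and a telescoping sum. The saving comes from placing $Z$, which is a function of $P$, on the probability space of an arbitrary coupling. The definition of $Z$ then matches the threshold bound exactly. There is no compactness argument, joint CDF or double integral. The competitor $X$ is never rearranged or replaced by its quantile function, and no minimization remains at the end.

\section{Discussion}\label{sec:discussion}

The adjustment is optimal for one reason: on each event $\{P>F_i\}$, it has the largest mean that a variable with distribution $G$ can have there. Identity \eqref{eq:main} turns this into an exact price for using any other modification $X$. Its squared distance to $G$ exceeds the minimum by $\sum_i p_i(x_i-z_i)^2$.

Some $p$-values, such as the right-sided geometric ones considered in \cite{cw2025}, have attainable values that accumulate at zero and cannot be listed as in \eqref{eq:P}. The theorem holds for them as well. Appendix \ref{sec:zero} gives the one change needed in the proof.

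\begin{appendices}

\section{Proofs of the Results}\label{sec:proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Consider the score $G^{-1}(P)$ and write $Q=G^{-1}$. Since $Q$ is nondecreasing, so are its averages $z_i$, and $Z$ is a modification. Summing $p_iz_i=\int_{F_{i-1}}^{F_i}Q$ and the Cauchy--Schwarz bounds $p_iz_i^2\le\int_{F_{i-1}}^{F_i}Q^2$ gives $\E[Z]=\E[Y]$ and $\E[Z^2]\le\E[Y^2]<\infty$. We may assume $\E[X^2]<\infty$, since otherwise both sides of \eqref{eq:main} are infinite.

Any coupling in \eqref{eq:W} can be realized jointly with $P$: draw $P$, which determines $X$ and $Z$, and then draw $Y$ from its conditional distribution given the discrete variable $X$. Expanding the squares gives
\begin{equation}\label{eq:square}
\E[(X-Y)^2]=\E[Y^2]-\E[Z^2]+\E[(X-Z)^2]+2\,\E[X(Z-Y)].
\end{equation}
Only the last term depends on the coupling. We show that its minimum is zero.

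For each $i\ge1$ with $F_i<1$, put $A_i=\{P>F_i\}$ and $c_i=Q(F_i)$. With $t^+=\max(t,0)$,
\begin{equation}\label{eq:tail}
\E[(Y-c_i)\one_{A_i}]\le\E[(Y-c_i)^+]=\int_{F_i}^1\bigl(Q(w)-c_i\bigr)\,dw=\E[(Z-c_i)\one_{A_i}].
\end{equation}
The first equality holds because $Y$ is distributed as $Q(U)$ with $Q$ nondecreasing, and the second follows from \eqref{eq:z}. Hence $\E[(Z-Y)\one_{A_i}]\ge0$. Since $X=x_1+\sum_i(x_{i+1}-x_i)\one_{A_i}$ and $\E[Z-Y]=0$,
\begin{equation}\label{eq:sum}
\E[X(Z-Y)]=\sum_i(x_{i+1}-x_i)\,\E[(Z-Y)\one_{A_i}]\ge0 .
\end{equation}
If the sum is infinite, the interchange is justified by dominated convergence, with the integrable bound $(X-x_1)|Z-Y|$.

Now take $Y=Q(U)$, and set $P=F_i$ when $F_{i-1}<U\le F_i$. Then $A_i=\{U>F_i\}$, so equality holds in \eqref{eq:tail}, and hence in \eqref{eq:sum}. This proves \eqref{eq:main}. As every $p_i$ is positive, $Z$ is the unique minimizer.

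We used only that $Q$ is nondecreasing and that $Q(U)$ is distributed as $Y$. For the score $G^{-1}(1-P)$, the same argument therefore applies to $-X$, $-Y$ and $-Z$, with $Q(w)=-G^{-1}(1-w)$. Changing all three signs leaves the conclusions unchanged.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:var}}

\begin{proof}
Put $X=Z$ in \eqref{eq:main} and use $\E[Z]=\E[Y]$. The proof above shows that some coupling attains $W_2^2(Z,G)=\E[(Z-Y)^2]$. If $G$ is continuous, then $\P(Y=Z)\le\sum_i\P(Y=z_i)=0$, so this expectation is positive.
\end{proof}

\section{On $p$-Values Accumulating at Zero}\label{sec:zero}

Let the increasing values $F_i$ be indexed by a set of consecutive integers that is unbounded below, with the intervals $(F_{i-1},F_i]\subset(0,1]$ covering $(0,1)$ and $\P(P=F_i)=F_i-F_{i-1}$. Fix an index $k$, and replace the expansion of $X$ before \eqref{eq:sum} by
\[
X=x_k+\sum_i(x_{i+1}-x_i)\bigl(\one_{A_i}-\one_{\{i<k\}}\bigr).
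\]
At each outcome the nonzero terms of this sum have the same sign, so dominated convergence applies with the bound $|X-x_k|\,|Z-Y|$. The constants $x_k$ and $\one_{\{i<k\}}$ contribute nothing, because $\E[Z-Y]=0$. Thus \eqref{eq:sum} still holds, and the rest of the proof is unchanged.

\end{appendices}

\end{document}
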